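# A Direct Proof of the Cost of Mistrust Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing sensitive information from data can worsen the best available trade-off between accuracy and fairness. McNamara, Ong, and Williamson (2019) named this loss the *cost of mistrust* and found its closed form. Their proof imports two results on fair classification and combines them by a calculation with optimal classifiers and class priors. We prove the whole theorem in a few lines from the definitions. The observation is that a loss which is affine in the decision affects risk differences only through its slope. We may therefore replace the fairness-penalized loss by a weighted average of two numbers, whose minimum is the smaller of the two. The same observation gives a short proof of the accompanying reconstruction error bound.

## 1 Introduction

A lender who cannot be trusted with sensitive information may be given cleaned records in place of the original ones. Cleaning limits how far the lender can discriminate, but it also limits a lender who wishes to balance accuracy and fairness well. McNamara, Ong, and Williamson (2019), henceforth MOW, measure both effects.

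We take the main theorem of MOW to be their Theorem 2. It evaluates the cost of mistrust exactly and splits it into an accuracy term and a fairness term. The formula contains a minimum of two quantities, one involving the target and one involving the sensitive variable. We show that these quantities can be treated as the prices of the two possible decisions. The formula then says that an optimal user always takes the cheaper decision.

### 1.1 Contributions of This Paper

*A simpler proof:* We prove every assertion of MOW's Theorem 2, for all real trade-off parameters and all choices of minimizers (Theorem 1). The only tool is conditional expectation. No formula for an optimal classifier is substituted into a risk, and no additive constant is computed. The original proof is also elementary, so the gain lies in removing its prerequisites and its calculation.

*Companion results:* We prove MOW's upper bound on the cost without their geometric argument (Theorem 2). We also correct its constant for negative trade-off parameters and show that the corrected constant is optimal. For completeness, we derive their formulas for the benefits of a representation (Theorem 3).

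Each theorem is followed by a proof idea. Appendix A compares the arguments, Appendix B gives the full proofs, and Appendix C contains an example.

## 2 Background

Menon and Williamson (2018) studied fair classification as the minimization of a difference of cost-sensitive risks. McNamara, Ong, and Williamson (2017) defined the cost of mistrust in this framework and bounded it. The only earlier proof we know of the closed form is in Appendix B.2 of MOW. It starts from the claimed expression and inserts the optimal classifiers from Proposition 4 of Menon and Williamson (2018). It then rebuilds the risks using Lemma 9 of that paper, which writes a risk as a constant plus a linear functional.

Our ingredients are classical. The invariance of optimal decisions under shifts of the costs is standard in cost-sensitive learning (Elkan 2001), and the slope we use is the pointwise fact behind Lemma 9. Minimizing conditional expected loss is the usual route to a Bayes classifier, and comparing the resulting minima is the usual way to value information (DeGroot 1962). Such comparisons are made for feature maps by van Rooyen and Williamson (2015), Rimanic et al. (2020), and Györfi, Linder, and Walk (2023). Our contribution is to shift the loss *before* minimizing, so that the minimum already has the required form.

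The proof of Theorem 2 adapts the standard argument for plug-in classifiers (Devroye, Györfi, and Lugosi 1996, Theorem 2.2). Rimanic et al. (2020) give a related bound on the increase in Bayes error under a transformation. Madras et al. (2018) also bound statistical parity through an optimal adversary. None of these results is assumed below.

## 3 Fair Classification and Fair Representation Learning

We use the setting of MOW. All functions are measurable, and $T$ stands for either of the binary variables $Y$ and $S$.

### 3.1 Fair Classification

Let the input $X\in\mathcal X$, the target $Y\in\{0,1\}$ and the sensitive variable $S\in\{0,1\}$ have any joint distribution. Write $\pi_T:=p(T=1)$ and $\eta_T(x):=p(T=1\mid X=x)$. A hypothesis $h:\mathcal X\to[0,1]$ produces a binary decision $\hat Y$ with $p(\hat Y=1\mid X,Y,S)=h(X)$.

**Definition 1** (Cost-sensitive and combined risks). *For $c_Y,c_S\in[0,1]$ and $\lambda\in\mathbb R$, let*

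$$R_T(h):=(1-c_T)\,p(\hat Y=0,T=1)+c_T\,p(\hat Y=1,T=0)$$

*and $R_{YS}(h):=R_Y(h)-\lambda R_S(h)$.*

Equivalently, $R_T(h)=\mathbb E[\ell_T(h(X))]$, where

$$\ell_T(d):=(1-c_T)\,T\,(1-d)+c_T\,(1-T)\,d. \tag{1}$$

### 3.2 Fair Representation Learning

A representation $f:\mathcal X\to\mathcal Z$ produces the cleaned variable $X^f:=f(X)$. Write $\eta_T^f(z):=p(T=1\mid X^f=z)$. A user of the cleaned data chooses $g:\mathcal Z\to[0,1]$ and acts according to $g\circ f$.

**Definition 2** (Cost of mistrust (MOW)). *Let $h^*$ minimize $R_{YS}(h)$ and let $g^*$ minimize $R_{YS}(g\circ f)$. The cost of mistrust is*

$$C(f):=R_{YS}(g^*\circ f)-R_{YS}(h^*).$$

## 4 Costs of Fair Representation Learning

We first evaluate $C(f)$ and then bound it.

### 4.1 Closed Form

The following statement is MOW's Theorem 2, together with the existence of the minimizers.

**Theorem 1** (Closed form and decomposition). *Minimizers $h^*$ and $g^*$ exist, and*

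$$\begin{aligned}C(f)=\mathbb E\big[&\min\big(\eta_Y^f(X^f)-c_Y,\ \lambda(\eta_S^f(X^f)-c_S)\big)\\&-\min\big(\eta_Y(X)-c_Y,\ \lambda(\eta_S(X)-c_S)\big)\big].\end{aligned}\tag{2}$$

*For any choice of minimizers, the accuracy difference $\Delta_Y$ and the fairness difference $\Delta_S$, defined by $\Delta_T:=R_T(g^*\circ f)-R_T(h^*)$, satisfy*

$$\Delta_T=\mathbb E\big[h^*(X)(\eta_T(X)-c_T)-g^*(X^f)(\eta_T^f(X^f)-c_T)\big]\tag{3}$$

*and $C(f)=\Delta_Y-\lambda\Delta_S$.*

*Proof idea.* The loss $\ell_T$ has slope $c_T-T$, which gives (3). Charging $Y-c_Y$ for decision $0$ and $\lambda(S-c_S)$ for decision $1$ gives a loss with the same slope as $\ell_Y-\lambda\ell_S$. Choosing the smaller conditional expected charge gives (2). □

The proof never uses that $X^f$ is a function of $X$. It therefore also covers stochastic representations, which MOW list as a direction for future work.

### 4.2 Upper Bound

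Evaluating (2) requires the target variable. Under a smoothness assumption, the cost can be bounded using only the distance by which $f$ moves its input.

**Theorem 2** (Reconstruction error bound). *Let $\mathcal Z=\mathcal X$ be a separable metric space with metric $\rho$. If $\eta_Y$ and $\eta_S$ are Lipschitz with constants $l_Y$ and $l_S$, then*

$$C(f)\le(l_Y+|\lambda|\,l_S)\,\mathbb E[\rho(X,X^f)].$$

*Proof idea.* Let the user treat the cleaned point as if it were the original. The resulting regret is at most the error in the price difference between the two decisions, and this difference is a Lipschitz function. □

For Euclidean space and $\lambda\ge0$, this is MOW's Theorem 3. Their statement has $\lambda$ in place of $|\lambda|$, although their setting permits negative $\lambda$. Appendix C shows that the absolute value is needed.

## 5 Benefits of Fair Representation Learning

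Suppose $0<\pi_S<1$. The statistical parity and disparate impact of a hypothesis are

$$SP:=p(\hat Y=1\mid S=1)-p(\hat Y=1\mid S=0),\qquad DI:=\frac{p(\hat Y=1\mid S=0)}{p(\hat Y=1\mid S=1)}.$$

We consider $DI$ only when $p(\hat Y=1)>0$, and allow the value $\infty$. The next result gives MOW's Theorems 5 and 6.

**Theorem 3** (Unfairness available to an adversary). *We have*

$$\max_g SP(g\circ f)=-\min_g SP(g\circ f)=1-\mathbb E\Big[\min\Big(\frac{\eta_S^f(X^f)}{\pi_S},\frac{1-\eta_S^f(X^f)}{1-\pi_S}\Big)\Big].$$

*Let $\underline\eta$ and $\overline\eta$ be the essential infimum and supremum of $\eta_S^f(X^f)$, and let $\varphi(q):=\frac{\pi_S(1-q)}{(1-\pi_S)q}$. Then*

$$\sup_g DI(g\circ f)=\varphi(\underline\eta),\qquad \inf_g DI(g\circ f)=\varphi(\overline\eta).$$

*Each of these two values is attained if $\eta_S^f(X^f)$ takes the corresponding extreme value with positive probability.*

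*Proof idea.* The quantity $1-SP$ is again an expected charge for one of two decisions. The quantity $DI$ is $\varphi$ applied to a weighted average of $\eta_S^f(X^f)$. □

MOW state the second part with maxima and minima. Their extremal hypotheses implicitly use the positive probability condition.

## 6 Conclusion

The closed form of the cost of mistrust follows from computing one slope and taking the smaller of two numbers. The same slope gives the decomposition and the reconstruction error bound. These arguments concern population risks and unrestricted hypotheses. Finite samples and restricted hypothesis classes, where decisions cannot be optimized point by point, would need further ideas.

## A Summary of the Simplifications

Table 1: The two treatments of the cost of mistrust

| Component | MOW | This paper |
|---|---|---|
| Imported results | Lemma 9 and Proposition 4 of Menon and Williamson (2018) | None |
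| Closed form | Six equalities tracking an optimal classifier and both priors, and their analogue for cleaned data | Match slopes, then minimize a weighted average |
| Decomposition | Four applications of Lemma 9 | Condition the single identity (4) |
| Upper bound | Find a decision boundary point between $x$ and $f(x)$ in Euclidean space | One sign comparison, with no geometry |

## B Theorem Proofs

### B.1 Proof of Theorem 1 (Closed Form and Decomposition)

*Proof.* By (1), $\ell_T$ is affine with slope $c_T(1-T)-(1-c_T)T=c_T-T$. Hence, for all $h$ and $g$,

$$R_T(g\circ f)-R_T(h)=\mathbb E\big[(h(X)-g(X^f))(T-c_T)\big].\tag{4}$$

Conditioning the $h$ term on $X$ and the $g$ term on $X^f$ gives (3). The identity $C(f)=\Delta_Y-\lambda\Delta_S$ is the definition of $R_{YS}$.

Put $A:=Y-c_Y$ and $B:=\lambda(S-c_S)$. The losses $\ell_Y(d)-\lambda\ell_S(d)$ and $(1-d)A+dB$ both have slope $B-A$, so they give the same risk differences and the same minimizers. For any observation $W$, minimizing the second loss over $[0,1]$-valued functions $u$ gives

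$$\min_u\mathbb E\big[(1-u(W))A+u(W)B\big]=\mathbb E\big[\min(\mathbb E[A\mid W],\mathbb E[B\mid W])\big].\tag{5}$$

Indeed, conditioning on $W$ turns the integrand on the left into a weighted average of $\mathbb E[A\mid W]$ and $\mathbb E[B\mid W]$. This is least when all the weight is on the smaller one, which is a measurable choice. Thus minimizers exist, and (5) for $W=X^f$ minus (5) for $W=X$ is (2). □

### B.2 Proof of Theorem 2 (Reconstruction Error Bound)

*Proof.* The function $s:=\eta_Y-c_Y-\lambda(\eta_S-c_S)$ is Lipschitz with constant $l_Y+|\lambda|l_S$. Take $g:=\mathbf 1(s\ge0)$ and put $D:=h^*(X)-g(X^f)$. Since $h^*$ takes values in $[0,1]$, we have $|D|\le1$ and $D\,s(X^f)\le0$. Using (4) conditioned on $X$,

$$\begin{aligned}C(f)&\le R_{YS}(g\circ f)-R_{YS}(h^*)=\mathbb E[D\,s(X)]\\&\le\mathbb E\big[D\,(s(X)-s(X^f))\big]\le(l_Y+|\lambda|l_S)\,\mathbb E[\rho(X,X^f)].\qquad\square\end{aligned}$$

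### B.3 Proof of Theorem 3 (Unfairness Available to an Adversary)

*Proof.* Write $G:=g(X^f)$. By the definition of $SP$,

$$1-SP(g\circ f)=\mathbb E\Big[(1-G)\frac{S}{\pi_S}+G\,\frac{1-S}{1-\pi_S}\Big].$$

The argument for (5) applies to any integrable $A$ and $B$, so it gives the maximum of $SP$. Replacing $g$ by $1-g$ negates $SP$, which gives the minimum.

By Bayes' rule, $DI(g\circ f)=\varphi(q)$, where

$$q:=p(S=1\mid\hat Y=1)=\frac{\mathbb E[G\,\eta_S^f(X^f)]}{\mathbb E[G]}\in[\underline\eta,\overline\eta].$$

For $\epsilon>0$, let $g$ be the indicator that $\eta_S^f$ is within $\epsilon$ of a chosen endpoint. Then $\mathbb E[G]>0$, and $q$ is within $\epsilon$ of that endpoint. If the endpoint has positive probability, we may take $\epsilon=0$. The claims follow because $\varphi:[0,1]\to[0,\infty]$ is continuous and decreasing. □

## C An Example Showing the Constant Is Optimal

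Fix $l_Y,l_S\ge0$ and $\lambda\in\mathbb R$, and put $L:=l_Y+|\lambda|l_S$. Choose $r\in(0,1)$ and $t>0$ with $t\max(l_Y,l_S)\le\frac12$. On $\mathcal X=\mathbb R$, let $X=t$ with probability $r$ and $X=0$ otherwise. Set $f\equiv0$, $c_Y=c_S=\frac12$, and

$$\eta_Y(x):=\tfrac12+l_Y(x-rt),\qquad\eta_S(x):=\tfrac12-\operatorname{sgn}(\lambda)\,l_S(x-rt),$$

both truncated to $[0,1]$. Truncation preserves the Lipschitz conditions and has no effect at $0$ or $t$.

Since $\mathbb E[X]=rt$, we have $\eta_Y^f(0)=\eta_S^f(0)=\frac12$, so the first minimum in (2) is zero. The second minimum is $-l_Yrt$ at $X=0$ and $-|\lambda|l_S(1-r)t$ at $X=t$. Therefore

$$C(f)=L\,r(1-r)t=(1-r)\,L\,\mathbb E|X-X^f|.$$

Letting $r\to0$ shows that no constant smaller than $L$ works in Theorem 2. In particular, $\lambda=-1$, $l_Y=l_S=1$ and $r=t=\frac12$ give $C(f)=\frac14$, whereas the constant $l_Y+\lambda l_S$ would give an upper bound of zero.
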